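# Sparsity Thresholds for Exact Semidefinite Representation of Nonnegative Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.**
We ask how sparse a support must be for some SDP (semidefinite program), of any size and form, to describe exactly the nonnegative polynomials with that support. For $n\ge 3$, such an SDP exists for every $n$-dimensional support with $t$ terms if and only if $t\le n+3$. For $n=2$, five terms always admit an exact SDP and eight need not; six and seven remain open. We also show that, on the positive orthant, two negative terms can rule out an exact SDP for every $n\ge2$. Finally, the cubic polynomials nonnegative on a polytope of dimension at least two have no exact SDP. This completes the classification by dimension and degree for polytopes.

**Key words.**
Sums of Squares, Sparse Polynomial, Semidefinite Program, Spectrahedral Shadow, Power Substitution

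## 1 Introduction

Sparsity is one of the main tools for making sum of squares methods practical. Kojima, Kim and Waki [9] compute, from the support $\mathcal F$ of a polynomial alone, a common support $\mathcal G$ for the polynomials to be squared. One SDP then serves for all choices of the coefficients. In general this SDP is only a relaxation, since it misses some nonnegative polynomials. The subject of this paper is whether sparsity allows an SDP that misses none.

For a finite set $\mathcal F\subset\mathbb Z^n_+$, consider the polynomials

$$f(x)=\sum_{\alpha\in\mathcal F}c_\alpha x^\alpha .$$

Let $\mathcal P(\mathcal F)$ be the cone of those that are nonnegative on the open positive orthant $\mathbb R^n_{++}$. We call $\mathcal F$ *$n$-dimensional* if it affinely spans $\mathbb R^n$. A set is *SDP representable*, or a spectrahedral shadow, if it is an affine image of the feasible region of an SDP. There is no restriction on the size of this SDP, and it need not come from sums of squares.

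For dense polynomials on $\mathbb R^n$ the answer is known. Hilbert [7] listed the dimensions and degrees in which every nonnegative polynomial is a sum of squares, and Scheiderer [15] proved that no exact SDP exists outside that list. Scheiderer's obstruction also applies to nonnegativity on any semialgebraic set with interior, in degree $d\ge6$ for $n=2$ and $d\ge4$ for $n\ge3$.

For sparse polynomials there are further exact cases, and the inequality of arithmetic and geometric means gives the best known ones. It handles polynomials with one negative term, and polynomials whose positive terms have affinely independent exponents [4, 8, 10, 13, 16]. Reznick showed that the forms arising from this inequality become sums of squares after a power substitution $x_i\mapsto x_i^k$. He asked whether all nonnegative forms do, and found that the Horn form does not; see [11]. That form has fifteen terms, five of them negative. Bodirsky, Kummer and Thom [3] proved that $\mathcal P(\mathcal F)$ is SDP representable exactly when one exponent $k$ works for the whole cone. They deduced that the copositive matrices of order at least five have no exact SDP.

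We locate the boundary for three measures of size.

(a) *Number of terms* (Theorem 5.1). For $n\ge3$, the cone $\mathcal P(\mathcal F)$ is SDP representable for every $n$-dimensional $\mathcal F$ with $t$ elements if and only if $t\le n+3$. For $n=2$ this holds when $t\le5$ and fails when $t\ge8$. We do not decide the two remaining cases. The same thresholds apply to nonnegativity on $\mathbb R^n$.

(b) *Number of negative terms* (Theorem 5.2). Let $n\ge2$, and allow only $\nu$ prescribed coefficients to be negative. The resulting subcone of $\mathcal P(\mathcal F)$ is always SDP representable if and only if $\nu\le1$.

(c) *Degree* (Theorem 5.3). The polynomials of degree at most $d$ that are nonnegative on a given $n$-dimensional polytope form an SDP representable cone if and only if $n=1$, or $d=1$, or $d=2$ and $n\le3$. For simplices, the cases not covered by the results of [3, 15] quoted above are $(n,d)=(2,3),(2,4),(2,5),(3,3)$.

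The positive parts of these statements follow from known results. The new content is that they cannot be improved. For $n\ge3$, the whole of semidefinite programming cannot guarantee exactness for even one more term than the inequality of means does.

Throughout the paper our main example is

$$p(x,y,z)=1-5y^4+4y^5+x\,(1-2yz+z^2)+2x^2z^5. \tag{1}$$

It has seven terms, two of them negative, and it is nonnegative on $\mathbb R^3_{++}$. We show that $p(x^k,y^k,z^k)$ is never a sum of squares. The reason is that $p$ reduces to a monomial on the plane curve $y=z=1$, and again along an edge direction at infinity. The two reductions prescribe different values for the same linear combination of Gram matrix entries. In two variables we use a different argument, which bounds a vertex coefficient in the spirit of the elimination method of [9].

This paper is organized as follows. In Section 2, we reduce arbitrary SDP representations to sums of squares with a common support of rational exponents. Section 3 constructs such a support when there are at most $n+3$ terms. Section 4 presents three examples for which none exists. The classification theorems are derived in Section 5, and Section 6 contains concluding remarks.

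## 2 Preliminaries

### 2.1 Notation and symbols

For a finite set $\mathcal A\subset\mathbb Q^n$, let $\mathbb R[\mathcal A]$ be the span of the functions $x^\alpha$ $(\alpha\in\mathcal A)$ on $\mathbb R^n_{++}$. Let $u(x,\mathcal A)$ be the column vector of these functions, and $\mathrm{co}(\mathcal A)$ the convex hull of $\mathcal A$. We write $s\circ x$ for the coordinatewise product. The functions $f(s\circ x)$ with $s\in\mathbb R^n_{++}$ are the *rescalings* of $f$. For $\mathcal N\subset\mathcal F$, put

$$\mathcal P(\mathcal F,\mathcal N)=\{f\in\mathcal P(\mathcal F): c_\alpha\ge0\text{ for every }\alpha\in\mathcal F\setminus\mathcal N\}.$$

The sums of squares with a finite common support $\mathcal G\subset\mathbb Q^n$ form the cone

$$\Sigma(\mathcal G)=\{u(x,\mathcal G)^TVu(x,\mathcal G):V\succeq0\}.$$

It is invariant under rescaling. We call $f$ a *fractional sum of squares* if $f\in\Sigma(\mathcal G)$ for some $\mathcal G$. We then write $f=\|g\|^2$, where $g=(g^1,\dots,g^r)$ and $g^i\in\mathbb R[\mathcal G]$.

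Since monomials are linearly independent, there is a finite set $X\subset\mathbb R^n_{++}$ on which no nonzero element of $\mathbb R[\mathcal A]$ vanishes identically. We call it a *test set* for $\mathcal A$. If $X$ is a test set for $\mathcal G$, then

$$\sum_{x\in X}u(x,\mathcal G)u(x,\mathcal G)^T\succ0. \tag{2}$$

Hence the values of $f$ on $X$ bound its Gram matrices $V$, and $\Sigma(\mathcal G)$ is closed.

For $\omega\in\mathbb R^n$, the *$\omega$-leading part* of a scalar or vector polynomial consists of its terms that maximize $\omega^T\alpha$. Leading parts of a nonnegative polynomial are nonnegative, being limits of positive multiples of rescalings. A sum of nonzero squares is nonzero, so the leading part of $\|g\|^2$ is the squared norm of the leading part of $g$. This gives the familiar inclusion [12]

$$f=\|g\|^2\ \Longrightarrow\ \operatorname{supp}g^i\subset\tfrac12\,\mathrm{co}(\operatorname{supp}f). \tag{3}$$

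It also shows that, if $2\gamma$ is a vertex of $\mathrm{co}(\operatorname{supp}f)$, then $c_{2\gamma}$ is the sum of the squared coefficients of $x^\gamma$ in the $g^i$. By (3), a polynomial $f$ is a fractional sum of squares if and only if $f(x_1^k,\dots,x_n^k)$ is a sum of squares of polynomials for some positive integer $k$.

We write SDP representable sets in the form

$$C=\{\pi(W):W\in L,\ W\succeq0\}, \tag{4}$$

where $L$ is an affine space of symmetric matrices and $\pi$ is an affine map. This class contains the polyhedra and the cones $\Sigma(\mathcal G)$. It is closed under finite intersections and affine images.

### 2.2 Reduction of SDP representations to common supports

A subset of $\mathbb R^n_{++}$ is called *large* if it contains $x$ whenever $x_1$ is sufficiently small, $x_2$ is sufficiently small depending on $x_1$, and so on up to $x_n$. Finite intersections and rescalings of large sets are large. We write $o(1)$ for a function that, for every $\delta>0$, has absolute value less than $\delta$ on some large set. For the basic facts on semialgebraic sets used below, see [2].

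**Lemma 2.1.** *Let $U$ be a finite-dimensional space of semialgebraic functions on a large semialgebraic set. Then there are a large set $\Omega$, a finite set $\mathcal G\subset\mathbb Q^n$ and functions*

$$v_\gamma=x^\gamma(1+o(1))\in U\qquad(\gamma\in\mathcal G)$$

*such that every element of $U$ agrees on $\Omega$ with a linear combination of the $v_\gamma$.*

*Proof:* A semialgebraic subset of the line is a finite union of points and intervals. By induction on $n$, every finite semialgebraic partition of a large set therefore has a large part.

We claim that a semialgebraic function $v$ either vanishes on a large set or equals $cx^\gamma(1+o(1))$ with $c\neq0$ and $\gamma\in\mathbb Q^n$. Fix $x'=(x_1,\dots,x_{n-1})$. By Puiseux's theorem, $v(x',x_n)$ either vanishes for small $x_n$ or is asymptotic to $c(x')x_n^{e(x')}$, where $c(x')\ne0$ and $e(x')$ is rational. These univariate functions satisfy polynomial equations of bounded degree, so only finitely many exponents occur. The alternatives thus define a finite semialgebraic partition, and $c(x')$ is semialgebraic on each part where it is defined. Choosing a large part and applying induction to $c(x')$ proves the claim.

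Functions with distinct exponents $\gamma$ are linearly independent. Hence the exponents arising from $U$ form a finite set $\mathcal G$. Choose one $v_\gamma$ for each $\gamma\in\mathcal G$. Subtracting a suitable multiple of $v_\gamma$ from a function with exponent $\gamma$ strictly lowers its order of magnitude. After finitely many subtractions we reach a function that vanishes on a large set. Do this for a basis of $U$, and let $\Omega$ be the intersection of the resulting large sets. ∎

For $C=\mathcal P(\mathcal F)$, the next lemma is due to Bodirsky, Kummer and Thom ([3], Theorem 3.15). We give a direct proof because we also need subcones and other domains. Its first step is the factorization argument of [6, 15]. The idea of rescaling and passing to a limit appears in [14].

**Lemma 2.2.** *Let $K$ be a large semialgebraic set. Let $C\subset\mathbb R[\mathcal F]$ be an SDP representable set whose elements are nonnegative on $K$. Then there is a finite set $\mathcal G\subset\mathbb Q^n$ such that $f\in\Sigma(\mathcal G)$ whenever all rescalings of $f$ lie in $C$.*

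*Proof:* We may assume $C\ne\emptyset$. Write $C$ as in (4). After restricting to the range of a feasible matrix of maximum rank, we may assume that $L$ contains a positive definite matrix.

For $x\in K$, the affine function $W\mapsto\pi(W)(x)$ is nonnegative on the feasible region. By SDP duality, there are $Y(x)\succeq0$ and $y(x)\ge0$ such that

$$\pi(W)(x)=\langle Y(x),W\rangle+y(x)\quad\text{for every }W\in L. \tag{5}$$

By semialgebraic choice, we may take $Y$ and $y$ to be semialgebraic functions. For $W\succeq0$, the number $\langle Y(x),W\rangle$ is the sum of the squared entries of $W^{1/2}Y(x)^{1/2}$. Thus every element of $C$ is, on $K$, a sum of squares from the space $U$ spanned by $\sqrt y$ and the entries of $Y^{1/2}$.

Apply Lemma 2.1 to $U$, and put

$$v_s(x)=\big(s^{-\gamma}v_\gamma(s\circ x):\gamma\in\mathcal G\big).$$

Suppose that all rescalings of $f$ lie in $C$. Express $f(x_1/s_1,\dots,x_n/s_n)$ as a sum of squares from $U$, and replace $x$ by $s\circ x$. This gives $V_s\succeq0$ such that

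$$f(x)=v_s(x)^TV_s\,v_s(x)\quad\text{whenever }s\circ x\in\Omega. \tag{6}$$

Let $X$ be a test set for $\mathcal F\cup\mathcal G\cup(\mathcal G+\mathcal G)$. Since $X$ is finite, there is a sequence of vectors $s$ along which $s\circ x\in\Omega$ and $v_s(x)\to u(x,\mathcal G)$ for all $x\in X$. By (2) and (6), the matrices $V_s$ are bounded along this sequence. Any limit point $V\succeq0$ satisfies $f(x)=u(x,\mathcal G)^TVu(x,\mathcal G)$ on $X$, and hence identically. ∎

The cone $\mathcal P(\mathcal F,\mathcal N)$ is invariant under rescaling. If it lies in $\Sigma(\mathcal G)$, it is the intersection of $\Sigma(\mathcal G)$ with a polyhedron. We obtain the following.

**Corollary 2.3.** *The cone $\mathcal P(\mathcal F,\mathcal N)$ is SDP representable if and only if it is contained in $\Sigma(\mathcal G)$ for some finite $\mathcal G\subset\mathbb Q^n$. In particular, this applies to $\mathcal P(\mathcal F)=\mathcal P(\mathcal F,\mathcal F)$.*

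## 3 Common supports for polynomials with at most $n+3$ terms

This section assembles known facts [8, 10, 11, 13, 16]. We include short proofs, because we need one support that works for all coefficients.

**Lemma 3.1.** *For every finite $\mathcal F\subset\mathbb Z^n_+$, there is a finite $\mathcal G\subset\mathbb Q^n$ such that $\Sigma(\mathcal G)$ contains every $f\in\mathcal P(\mathcal F)$ satisfying one of the following conditions.*

*(i) $f$ has at most one negative term.*

*(ii) The positive terms of $f$ have affinely independent exponents.*

*Proof:* For a probability vector $\lambda$ with barycenter $\beta=\sum\lambda_\alpha\alpha$, put

$$A_\lambda(x)=\sum\lambda_\alpha x^\alpha-x^\beta .$$

If $\lambda$ is rational, then $A_\lambda$ is a fractional sum of squares. Indeed, for two points $\alpha,\alpha'$ with weights $j/k$ and $1-j/k$, it equals

$$x^{\alpha'}\Big(\tfrac jk w^{2k}+1-\tfrac jk-w^{2j}\Big),\qquad w=x^{(\alpha-\alpha')/(2k)}.$$

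The second factor is a nonnegative polynomial in the real variable $w$, hence a sum of squares. The general case follows by merging two points at a time.

For $\beta\in\mathcal F$, the probability vectors on $\mathcal F$ with barycenter $\beta$ form a rational polytope $\Lambda(\beta)$. Choose $\mathcal G\supset\frac12\mathcal F$ so that $\Sigma(\mathcal G)$ contains $A_\lambda$ for all vertices $\lambda$ of these polytopes, and for all uniform distributions $\lambda$ on subsets of $\mathcal F$. By convexity, it contains $A_\lambda$ for all $\lambda\in\Lambda(\beta)$ and $\beta\in\mathcal F$.

If $f$ has no negative term, then $f\in\Sigma(\mathcal G)$. Otherwise, the exponents of its negative terms lie in the convex hull of those of its positive terms, because vertex coefficients are positive.

(i) Write $f=f_+-d\,x^\beta$, where $f_+$ consists of the positive terms. Take the face of $\mathrm{co}(\operatorname{supp}f_+)$ that has $\beta$ in its relative interior, and let $\hat f$ be the part of $f_+$ on that face. Then $x^{-\beta}\hat f$ attains a minimum $m$, and $m\geq d$. After rescaling, the minimum is attained at $(1,\dots,1)$. The gradient vanishes there, so the coefficients of $\hat f/m$ form a vector $\lambda\in\Lambda(\beta)$. Hence

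$$f=mA_\lambda+(m-d)x^\beta+(f_+-\hat f)\in\Sigma(\mathcal G).$$

(ii) Let $\alpha_0,\dots,\alpha_r$ be the exponents of the positive terms, and let $\mu$ be the uniform distribution on them. For $\delta>0$, write

$$f+\delta A_\mu=\sum_ic_ix^{\alpha_i}-\sum_jd_jx^{\beta_j}\qquad(c_i,d_j>0).$$

Let $\lambda^j$ be the vector of barycentric coordinates of $\beta_j$. By affine independence, every positive vector $\xi\in\mathbb R^{r+1}$ is proportional to some $(x^{\alpha_0},\dots,x^{\alpha_r})$. So the concave function $\sum_jd_j\xi^{\lambda^j}$ has a maximum $\rho\le1$ on the simplex $\{\xi\ge0:c^T\xi=1\}$.

The term $\xi^\mu$ has infinite derivative from any boundary point toward the center. The maximum is therefore attained in the interior. After rescaling, it is attained at a multiple of $(1,\dots,1)$, where the optimality condition reads $\sum_jd_j\lambda^j=\rho c$. Thus

$$f+\delta A_\mu=(1-\rho)\sum_ic_ix^{\alpha_i}+\sum_jd_jA_{\lambda^j}\in\Sigma(\mathcal G).$$

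Since $\Sigma(\mathcal G)$ is closed, we may let $\delta\to0$. ∎

**Proposition 3.2.** *The cone $\mathcal P(\mathcal F,\mathcal N)$ is SDP representable if $n=1$, or if $|\mathcal N|\le1$, or if $\mathcal F$ is $n$-dimensional and $|\mathcal F|\le n+3$.*

*Proof:* We use Corollary 2.3. If $n=1$ and $f\in\mathcal P(\mathcal F)$, then $f(x^2)$ is a sum of squares of polynomials of bounded degree. The second case is Lemma 3.1 (i).

In the third case, the affine dependencies of $\mathcal F$ form a space of dimension at most two, and the same holds for every subset. So if the support of $f\in\mathcal P(\mathcal F)$ has affine dimension $m$, then $f$ has at most $m+3$ terms. If two or more are negative, at most $m+1$ are positive. The exponents of the positive terms span an $m$-dimensional affine space, so they are affinely independent. Thus (i) or (ii) applies to every $f$. ∎

## 4 Nonnegative polynomials without a common support

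In this section $x,y,z$ denote scalar variables.

### 4.1 Seven terms in three variables

We first record what a sum of squares must satisfy when it reduces to a monomial on a line.

**Lemma 4.1.** *Let $G(s,y)=\sum_\theta s^\theta G_\theta(y)$ be a finite sum over $\theta\in[0,1]$, where the $G_\theta$ are differentiable vector functions of $y>0$. Assume that*

$$\|G(s,y)\|^2=a(y)+b(y)s+cs^2\quad(s,y>0),\qquad a(1)=b(1)=0.$$

*Then $b'(1)=2\,G_0'(1)^TG_1(1)$.*

*Proof:* We have $\|G(s,1)\|^2=cs^2$. Looking at the lowest power of $s$, we see that $G_\theta(1)=0$ for every $\theta<1$. Comparing the coefficients of $s$ gives $b=\sum_\theta G_\theta^TG_{1-\theta}$. Hence

$$b'(1)=2\sum_\theta G_\theta'(1)^TG_{1-\theta}(1),$$

and only the term with $\theta=0$ survives. ∎

**Theorem 4.2.** *The polynomial $p$ in (1) is nonnegative on $\mathbb R^3_{++}$ and is not a fractional sum of squares.*

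*Proof:* Put

$$a(y)=1-5y^4+4y^5=(y-1)^2(4y^3+3y^2+2y+1),\qquad B=2yz-1-z^2 .$$

Then $p=a(y)-Bx+2z^5x^2$, which is nonnegative if $B\le0$. If $B>0$, then $2yz>1$ and $B\le2z(y-1)$. Therefore

$$B^2\le4z^2(y-1)^2(2yz)^3=32y^3(y-1)^2z^5\le8a(y)z^5 .$$

So the discriminant in $x$ is nonpositive, and again $p\ge0$.

Suppose that $p=\|g\|^2$ is a fractional sum of squares. By (3),

$$g=g_0(y)+\sum_{0<\theta<1}x^\theta g_\theta(y,z)+xz^{5/2}\,v .$$

Here $g_0$ depends only on $y$, because the terms of $p$ without $x$ do. The vector $v$ is constant, because $2x^2z^5$ is the only term of $p$ of degree two in $x$.

First set $z=1$. Then

$$\|g(s,y,1)\|^2=a(y)+(2-2y)s+2s^2,$$

and Lemma 4.1 gives

$$g_0'(1)^Tv=-1. \tag{7}$$

Next take $\omega=(-5,0,2)$. The monomials $x$, $xyz$, $xz^2$ have weights $-5$, $-3$, $-1$, and the other four monomials of $p$ have weight zero. Thus the $\omega$-leading part of $p$ is $a(y)+2s^2$, where now $s=xz^{5/2}$. The $\omega$-leading part $\hat g$ of $g$ consists of its terms of weight zero, so

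$$\hat g=g_0(y)+\sum_{0<\theta<1}s^\theta\hat g_\theta(y)+s\,v,\qquad\|\hat g\|^2=a(y)+2s^2 .$$

Lemma 4.1 with $b=0$ gives $g_0'(1)^Tv=0$. This contradicts (7). ∎

### 4.2 Eight terms in two variables

Here we use a family of polynomials. Let $h=1-x-y$. For $0<\epsilon\le1$, define

$$\begin{aligned}q_\epsilon&=h^2-\epsilon xy\,h+\epsilon^2\\&=1+\epsilon^2-2x-2y+x^2+y^2+(2-\epsilon)xy+\epsilon x^2y+\epsilon xy^2.\end{aligned} \tag{8}$$

All the $q_\epsilon$ have the same eight exponents, and only $x$ and $y$ have negative coefficients.

**Theorem 4.3.** *Every $q_\epsilon$ is positive on $\mathbb R^2_{++}$. For every finite $\mathcal G\subset\mathbb Q^2$, we have $q_\epsilon\notin\Sigma(\mathcal G)$ for all sufficiently small $\epsilon>0$.*

*Proof:* If $h\le0$, then $q_\epsilon\ge\epsilon^2$. If $h>0$, then $xy<1$, and so $q_\epsilon\ge h^2-\epsilon h+\epsilon^2>0$.

For the second assertion, (3) allows us to assume that $\mathcal G\subset[0,1]^2$. For $g\in\mathbb R[\mathcal G]$, let $\ell(g)$ be the coefficient of $xy^{1/2}$. Let $Z$ be the segment $\{h=0\}$ in $\mathbb R^2_{++}$.

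We claim that $\ell(g)=0$ whenever $g$ vanishes on $Z$. Let $k$ be a common denominator for $\mathcal G$. The polynomial $g(x^k,y^k)$ vanishes at infinitely many zeros of the irreducible polynomial $1-x^k-y^k$, so it is a multiple of that polynomial. Its degree in each variable is at most $k$, so the quotient is constant. Thus $g$ is a constant multiple of $h$, and $\ell(g)=0$.

Since $\mathbb R[\mathcal G]$ is finite-dimensional, $\ell$ is a linear combination of the evaluations at finitely many points $\zeta_1,\dots,\zeta_m\in Z$. By the Cauchy–Schwarz inequality, there is a constant $\kappa$, depending only on $\mathcal G$, such that

$$\ell(g)^2\le\kappa\sum_{j=1}^mg(\zeta_j)^2\quad\text{for every }g\in\mathbb R[\mathcal G].$$

Now suppose that $q_\epsilon=\sum_i(g^i)^2$ with $g^i\in\mathbb R[\mathcal G]$. The point $(2,1)$ is a vertex of $\mathrm{co}(\operatorname{supp}q_\epsilon)$, with coefficient $\epsilon$. Hence

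$$\epsilon=\sum_i\ell(g^i)^2\le\kappa\sum_{j=1}^mq_\epsilon(\zeta_j)=\kappa m\,\epsilon^2 .$$

This is impossible for small $\epsilon$. ∎

### 4.3 A cubic in three variables

The family (8) has degree three. In three variables a single cubic suffices. Define

$$\begin{aligned}\varphi&=y(x-1-z)^2+x(y-1-2z)^2+(x-1-z)(y-1-2z)\\&=x^2y+xy^2+(2z+4z^2)x+(z+z^2)y+(1+3z+2z^2)-(3+6z)xy.\end{aligned}$$

Note that $\varphi(x^2,y^2,0)$ is the Motzkin polynomial.

**Theorem 4.4.** *The cubic $\varphi$ is nonnegative on $\mathbb R^3_{++}$ and is not a fractional sum of squares.*

*Proof:* Fix $z>0$. By the second expression, $\varphi/(xy)$ is convex in $(\log x,\log y)$. By the first, its value and gradient vanish at $(x,y)=(1+z,1+2z)$. Hence $\varphi\ge0$.

Suppose that $\varphi$ is a fractional sum of squares. Since $(2,1,0)$ is a vertex of $\mathrm{co}(\operatorname{supp}\varphi)$, one of the squared functions $g$ contains a term $c\,xy^{1/2}$ with $c\ne0$. We also have

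$$g(1+z,1+2z,z)=0\qquad(z>0). \tag{9}$$

Continue (9) analytically along a loop in the complex $z$-plane that winds once around $-1$, but not around $-\frac12$ or $0$. This multiplies the contribution of $x^\alpha y^\beta z^\gamma$ by $e^{2\pi i\alpha}$. A similar loop around $-\frac12$ multiplies it by $e^{2\pi i\beta}$. Taking linear combinations of repeated continuations, we see that (9) holds separately for the terms of $g$ in each class of $(\alpha,\beta)$ modulo $\mathbb Z^2$.

By (3), all pairs $(\alpha,\beta)$ lie in $[0,1]^2$. So the class of $(1,\frac12)$ can contain only one other pair, namely $(0,\frac12)$. Both $(2,1)$ and $(0,1)$ are vertices of the projection of $\mathrm{co}(\operatorname{supp}\varphi)$ to the first two coordinates. The terms of $\varphi$ above them are $x^2y$ and $(z+z^2)y$.

Using (3) again, the part of $g$ in this class is $y^{1/2}(cx+w(z))$, where all exponents of $w$ lie in $[\frac12,1]$. Thus $c(1+z)+w(z)=0$. Letting $z\to0$ gives $c=0$, a contradiction. ∎

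## 5 Classification by number of terms, number of negative terms and degree

We are now ready to prove the main theorems.

**Theorem 5.1.** *Let $n\ge3$ and $t\ge n+1$. The following are equivalent.*

*(i) $\mathcal P(\mathcal F)$ is SDP representable for every $n$-dimensional $\mathcal F\subset\mathbb Z^n_+$ with $|\mathcal F|=t$.*

*(ii) For every such $\mathcal F$, the polynomials in $\mathbb R[\mathcal F]$ that are nonnegative on all of $\mathbb R^n$ form an SDP representable cone.*

*(iii) For every such $\mathcal F$, every $f\in\mathcal P(\mathcal F)$ is a fractional sum of squares.*

*(iv) $t\le n+3$.*

*For $n=2$, statements (i) and (ii) hold if $t\le5$ and fail if $t\ge8$. For $n=1$, they always hold.*

*Proof:* Statements (i) and (ii) are equivalent for every $n$. Indeed, the cone in (ii) is the intersection of $2^n$ linear images of $\mathcal P(\mathcal F)$, one for each orthant. Conversely, the cone in (ii) for the support $2\mathcal F$ is isomorphic to $\mathcal P(\mathcal F)$.

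Proposition 3.2 shows that (iv) implies (i), and it gives the positive assertions for $n\le2$. Corollary 2.3 shows that (i) implies (iii).

Let $n\ge3$ and $t\ge n+4$. The nonnegative polynomial

$$p(x_1,x_2,x_3)+x_4+\dots+x_n$$

has an $n$-dimensional support with $n+4$ elements. It has $p$ as a leading part, so by Theorem 4.2 it is not a fractional sum of squares. Enlarging its support to a set of $t$ points shows that (iii) fails.

For $n=2$ and $t\ge8$, enlarge the support of (8) in the same way. Then (i) fails by Theorem 4.3 and Corollary 2.3. ∎

**Theorem 5.2.** *Let $n\ge1$ and $\nu\ge0$. The cone $\mathcal P(\mathcal F,\mathcal N)$ is SDP representable for all finite $\mathcal N\subset\mathcal F\subset\mathbb Z^n_+$ with $|\mathcal N|\le\nu$ if and only if $n=1$ or $\nu\le1$.*

*Proof:* Sufficiency is Proposition 3.2. For $n\ge2$ and $\nu\ge2$, let $\mathcal F$ be the support of $q_\epsilon(x_1,x_2)$, and let $\mathcal N$ consist of the exponents of $x_1$ and $x_2$. By (3), the other variables cannot occur in a fractional sum of squares representation of $q_\epsilon$. So Theorem 4.3 and Corollary 2.3 apply. ∎

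For the classification by degree we use two published facts.

- A quadratic form in at most four variables that is nonnegative on the orthant is the sum of a positive semidefinite form and a form with nonnegative coefficients (Diananda [5]).
- The Horn form $(x_1+\dots+x_5)^2-4(x_1x_2+x_2x_3+x_3x_4+x_4x_5+x_5x_1)$ is nonnegative on the orthant and is not a fractional sum of squares ([11], Section 4; [3], Example 3.4).

The Horn form keeps both properties after setting $x_5=1$, since a representation could be homogenized. The positive result for $d=2$ in the next theorem is due to Anstreicher and Burer [1].

**Theorem 5.3.** *Let $K\subset\mathbb R^n$ be an $n$-dimensional polytope, and let $d\ge1$. The cone of polynomials of degree at most $d$ that are nonnegative on $K$ is SDP representable if and only if*

$$n=1,\qquad\text{or}\qquad d=1,\qquad\text{or}\qquad d=2\text{ and }n\le3. \tag{10}$$

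*For $n\ge3$, condition (10) also holds if and only if every polynomial of degree at most $d$ that is nonnegative on $\mathbb R^n_{++}$ is a fractional sum of squares.*

*Proof:* Assume (10). By triangulating $K$ and intersecting the resulting cones, we may assume that $K$ is a simplex. In barycentric coordinates, the cone consists of the forms of degree $d$ in $n+1$ variables that are nonnegative on the orthant.

For $n=1$, this cone is SDP representable by Proposition 3.2. For $d=1$, it is polyhedral. For $d=2$ and $n\le3$, Diananda's theorem gives a representation. After dehomogenizing, Corollary 2.3 gives the assertion on fractional sums of squares.

Now assume that (10) fails. Choose faces $F_0\subset F_1\subset\dots\subset F_n=K$ with $\dim F_i=i$. Choose points $w_0\in F_0$ and $w_i\in F_i\setminus F_{i-1}$. Let $x_i$ be an affine function that is nonnegative on $K$ and vanishes on $K$ exactly along $F_{i-1}$.

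We have $x_i(w_i)>0$, and $x_j(w_i)=0$ for $j>i$. Thus $x_1,\dots,x_n$ are affine coordinates with origin $w_0$, in which $K$ lies in the nonnegative orthant. Solve the triangular system $x=\sum_{i=1}^n\lambda_iw_i$ for $x\in\mathbb R^n_{++}$. If $x_1$ and all ratios $x_{i+1}/x_i$ are small, then all $\lambda_i>0$ and $\sum_i\lambda_i<1$. Hence $K\cap\mathbb R^n_{++}$ is large.

Suppose that the cone is SDP representable. It contains all rescalings of every polynomial of degree at most $d$ that is nonnegative on $\mathbb R^n_{++}$. By Lemma 2.2, all these polynomials lie in one cone $\Sigma(\mathcal G)$. For $n\ge2$ and $d\ge3$, this contradicts Theorem 4.3. The remaining case is $n\ge4$ and $d=2$, where the Horn form gives the contradiction.

Finally, for $n\ge3$ a single polynomial that is not a fractional sum of squares is supplied by Theorem 4.4 if $d\ge3$, and by the Horn form if $d=2$ and $n\ge4$. ∎

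The example (1) also gives a small convex hull of the kind that arises in sparse optimization over a box.

**Corollary 5.4.** *The convex hull of*

$$\{(y^4,\ y^5,\ x,\ xyz,\ xz^2,\ x^2z^5):0\le x,y,z\le1\}\subset\mathbb R^6$$

*is not SDP representable.*

*Proof:* Suppose that it is. The duality used in (5) then shows that the affine functions nonnegative on it form an SDP representable cone. These functions correspond to the elements of $\mathbb R[\operatorname{supp}p]$ that are nonnegative on the cube, and they include all rescalings of $p$. Lemma 2.2 with $K=(0,1]^3$ now contradicts Theorem 4.2. ∎

## 6 Concluding remarks

We have determined how many terms guarantee an exact SDP in every dimension $n\ne2$. The corresponding questions for the number of negative terms, and for the degree on a polytope, have been answered in every dimension. The statements on terms concern the worst support of a given size. A particular larger support may still have an exact SDP, as that of the quadratic polynomials in three variables does.

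The negative results apply to every SDP-based certificate. Consider any fixed SDP that certifies nonnegativity on the orthant for polynomials with the support of $p$. By Lemma 2.2 and Theorem 4.2, it fails to certify some rescaling of $p$. In particular, no fixed level of an SDP hierarchy is exact for this seven-term family.

The pairs $(n,t)=(2,6)$ and $(2,7)$ are the only ones for which we have not decided statement (i) of Theorem 5.1. If it holds for them, they are exceptional cases comparable to the ternary quartics in Hilbert's theorem. A characterization of the individual supports that admit an exact SDP also remains open.
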